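# The Smallest Maximum Bias of Highly Efficient τ- and CM-Estimates of Regression over (c, γ)-Contamination Neighborhoods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the linear model with an intercept, normal errors and regressors of finite variance, not necessarily elliptical. Fix a $(c,\gamma)$-contamination neighborhood with $\gamma>0$ below the breakdown point. For τ-estimates and CM-estimates with $b=1/2$ and Gaussian efficiency at least $1-\eta$, the maximum asymptotic bias is minimized, as $\eta\to0$, over all absolutely continuous score functions satisfying the usual monotonicity conditions. The minimum grows like $\{\log(1/\eta)\}^{1/2}$ for τ-estimates and like $\eta^{-\gamma}\{\log(1/\eta)\}^{\gamma/2}$ for CM-estimates. Both leading constants are identified, in variational form in general and in closed form for ε-contamination. Under the Gaussian model, explicit lower bounds are given for every efficiency of at least 80%. For ε-contamination and sufficiently high efficiency, the bound for CM-estimates is attained exactly.

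*AMS subject classifications:* Primary 62F35; secondary 62J05

*Key words:* maximum asymptotic bias, Gaussian efficiency, τ-estimates, CM-estimates, $(c,\gamma)$-contamination neighborhoods

## 1. Introduction

Since Huber (1964), robust estimates have been compared by their largest asymptotic bias over a neighborhood of the model. Martin, Yohai and Zamar (1989) computed this bias for S-estimates of regression under ε-contamination. An S-estimate with breakdown point $1/2$ has Gaussian efficiency at most 33% (Hössjer, 1992). The τ-estimates of Yohai and Zamar (1988) and the CM-estimates of Mendes and Tyler (1996) remove this restriction: they keep the breakdown point at efficiencies arbitrarily close to one. Their maximum biases under ε-contamination were found by Berrendero and Zamar (2001) and by Berrendero, Mendes and Tyler (2007), who compared particular score functions at efficiencies such as 95%.

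Ando and Kimura (2003) introduced the wider family of $(c,\gamma)$-neighborhoods, in which part of the model distribution may be deleted and outliers added. Ando and Kimura (2015) bounded the maximum bias of τ- and CM-estimates over these neighborhoods from both sides, and tabulated the bounds for one τ-estimate with 95% efficiency. Their two bounds differ in general, and they refer to given score functions. This leaves open how small the bias can be made by choosing the scores, once the efficiency is prescribed.

The closest earlier work on this question concerns M-estimates. Martin and Zamar (1993) treated location. Yohai and Zamar (1997) found the best regression score for infinitesimal ε-contamination, and Svarc, Yohai and Zamar (2002) considered a fixed ε. We use the score of Yohai and Zamar below. We know of no corresponding result for the τ or CM family at a fixed contamination level, even under ε-contamination.

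In this paper we answer the question as the efficiency $1-\eta$ tends to one, for normal errors, regressors of finite variance, $b=1/2$ and any fixed neighborhood with $\gamma>0$ below breakdown. Over the scores described in Section 2,

$$\inf B_\tau(c,\gamma)\sim K_\tau\left\{\frac{2\gamma}{1-\gamma}\log\frac1\eta\right\}^{1/2},\qquad \inf B_{CM}(c,\gamma)\sim K_{CM}\left\{\frac{4\sqrt{\log(1/\eta)}}{e\sqrt\pi\,\eta}\right\}^{\gamma}.$$

These statements concern the true maximum bias. They show that the best CM-estimate has a bias exponential in the square of the bias of the best τ-estimate. Under the Gaussian model with $c>1-\gamma$, they also show that neither bound of Ando and Kimura (2015) gives the correct constant for the optimal CM-estimate.

Section 2 fixes the definitions. Section 3 states the two main theorems. Section 4 treats the Gaussian model, including bounds at a fixed efficiency. The proofs are in Section 5.

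## 2. Preliminaries

Let $y=\alpha_0+\theta_0'x+u$, where $u$ is normal and independent of $x\in R^p$, and $x$ has a distribution $G_0$ with a finite nonsingular covariance matrix. By equivariance we take

$$\alpha_0=0,\quad \theta_0=0,\quad u\sim N(0,1),\quad Ex=0,\quad \mathrm{Cov}(x)=I_p.$$

Let $H_0$ be the distribution of $(y,x)$. We write $\phi$ and $\Phi$ for the standard normal density and distribution function, $\Phi_+$ for the distribution of $|u|$, and $\delta_v$ for the point mass at $v$. The residual of a fit $(\alpha,\theta)$ is $r=r_{\alpha,\theta}=y-\alpha-\theta'x$, and $F_{H,\alpha,\theta}$ is the distribution of $|r|$ under $H$.

For $c\ge1-\gamma$, the neighborhood $\mathcal P_{H_0}(c,\gamma)$ consists of the distributions $H$ with $H(B)\le cH_0(B)+\gamma$ for all Borel sets $B$. The case $c=1-\gamma$ is ε-contamination with $\varepsilon=\gamma$. Put $L=c/(1-\gamma)$, and let $\mathcal Q$ be the set of probability measures $Q\le LH_0$.

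**Proposition 2.1** (Ando and Kimura, 2003). *A distribution $H$ belongs to $\mathcal P_{H_0}(c,\gamma)$ if and only if $H=(1-\gamma)Q+\gamma K$ for some $Q\in\mathcal Q$ and some distribution $K$.*

The following conditions are assumed throughout.

**A1.** $\gamma>0$ and $cp_0+\gamma<1/2$, where $p_0=\sup\{G_0(\theta'x=z):\theta\ne0,\ z\in R\}$.

**A2.** The score functions $\rho_1,\rho_2$ are even, absolutely continuous and nondecreasing on $[0,\infty)$, with $\rho_i(0)=0$ and $\rho_i(\infty)=1$. Moreover, $\rho_2(v)/v^2$ is nonincreasing on $(0,\infty)$.

If $G_0$ has a density, A1 only requires $0<\gamma<1/2$. The last part of A2 is the customary condition $2\rho_2(v)-v\rho_2'(v)\ge0$.

For a distribution $F$ on $[0,\infty]$, call $s>0$ *feasible* if $E_F\rho_1(v/s)\le b$. We always take $b=1/2$, which gives the highest breakdown point. Let $S(F)$ be the infimum of the feasible $s$. For a tuning constant $a>0$, put

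$$\tau^2(F)=S^2(F)\,E_F\rho_2\!\left(\frac v{S(F)}\right),\qquad CM(F)=\inf_{s\ge S(F)}\left\{aE_F\rho_1\!\left(\frac vs\right)+\log s\right\}.\tag{2.1}$$

By A2, $s^2E_F\rho_2(v/s)$ is nondecreasing in $s$. Both criteria are therefore nondecreasing in the stochastic order.

The τ- and CM-estimates minimize these criteria at $F_{H,\alpha,\theta}$ over $(\alpha,\theta)$. Minimizers exist on the neighborhood, since the criteria are lower semicontinuous and tend to infinity with $(\alpha,\theta)$ by Lemma 3.3(a). The maximum asymptotic biases $B_\tau(c,\gamma)$ and $B_{CM}(c,\gamma)$ are the suprema of $\|\theta\|$ at the minimizers, over $H\in\mathcal P_{H_0}(c,\gamma)$. Our results do not depend on how ties are broken.

A common rescaling of the arguments of the scores does not change the estimates, so we normalize as follows.

For a τ-estimate we take $E\rho_1(u)=1/2$ and put

$$\chi=\chi_2+w\rho_1,\qquad \chi_2=\frac{\rho_2}{2E\rho_2(u)},\qquad w=\frac{1-Eu\chi_2'(u)}{Eu\rho_1'(u)}.$$

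Here $w>0$, because $v\rho_2'\le2\rho_2$ and a bounded $\rho_2$ cannot give equality almost everywhere.

For a CM-estimate we arrange that $s=1$ attains the infimum in (2.1) at $F=\Phi_+$, and put $\chi=\rho_1/Eu\rho_1'(u)$.

In both cases $\psi=\chi'$ satisfies $Eu\psi(u)=1$, and we define the **Gaussian efficiency** as $1/E\psi^2(u)$. This is the standard formula: under their regularity conditions, Yohai and Zamar (1988) and Mendes and Tyler (1996) show that the estimates behave at the model like the M-estimate with score $\psi$.

Let $\mathcal T_\eta$ and $\mathcal C_\eta$ be the classes of τ- and CM-estimates with efficiency at least $1-\eta$. Their scores $\psi$ belong to

$$\Psi_\eta=\{\psi\text{ odd}:\ \psi\ge0\text{ on }(0,\infty),\ Eu\psi(u)=1,\ E\psi^2(u)\le(1-\eta)^{-1}\}.$$

We write $U=\{2\log(1/\eta)\}^{1/2}$ and $\eta'=\eta/(1-\eta)$.

## 3. Main results

We begin with four lemmas. For $0<k<\phi(1)$, let $\psi_k$ be the odd function equal to $(v-k/\phi(v))_+$ for $v\ge0$. Part (a) of the first lemma is the variational result of Yohai and Zamar (1997).

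**Lemma 3.1.** *Let $a_\eta=\inf\{\int_0^\infty\psi:\psi\in\Psi_\eta\}$, where $0<\eta<1$.*

*(a) The infimum is attained by $\psi^\eta=\psi_k/Eu\psi_k(u)$, with $k$ chosen so that $E\psi^\eta(u)^2=(1-\eta)^{-1}$.*

*(b) As $\eta\to0$,*

$$\exp(a_\eta)\sim\frac{4\sqrt{\log(1/\eta)}}{e\sqrt\pi\,\eta}.$$

*In particular $a_\eta\sim U^2/2$. The function $\chi^\eta(v)=\int_0^{|v|}\psi^\eta$ is at most $(1+o(1))v^2/2$ uniformly in $v$, and for small $\eta$ it equals $a_\eta$ on $|v|\ge2U$.*

**Lemma 3.2.** *Let $0<\eta\le0.2$.*

*(a) If $\psi\in\Psi_\eta$ and $\chi(v)=\int_0^{|v|}\psi$, then $\sup_{|v|\le U}|\chi(v)-v^2/2|\le CU^{-1/2}$ for an absolute constant $C$.*

*(b) Every estimate in $\mathcal T_\eta$ satisfies $\chi_2(\infty)\ge a_\eta-2\sqrt{\eta'}$.*

*(c) Every estimate in $\mathcal C_\eta$ satisfies $a\rho_1=\chi$ and $a\ge a_\eta$.*

For $Q\in\mathcal Q$, let $\lambda_Q$ be the smallest eigenvalue of $\mathrm{Cov}_Q(x)$ and let $\sigma_Q^2=\min_{\alpha,\theta}E_Qr^2$. Both are at most $L$. Put $N=(1+\alpha^2+\|\theta\|^2)^{1/2}$.

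**Lemma 3.3.** *(a) There is $\zeta_0>0$ such that, for all $Q\in\mathcal Q$ and all fits,*

$$(1-\gamma)Q(|r|>\zeta_0N)\ge\tfrac12+\zeta_0,\qquad \min(\lambda_Q,\sigma_Q^2)\ge\zeta_0^2/2.$$

*Hence, for each $\rho_1$, there is $\zeta_1>0$ such that $(1-\gamma)E_Q\rho_1(r/s)\le1/2$ implies $s\ge\zeta_1N$.*

*(b) For each $Q\in\mathcal Q$, $\inf_{\alpha,\theta}E_Q\min(r^2,M^2)\to\sigma_Q^2$ as $M\to\infty$.*

*(c) Let $\zeta>0$. For all sufficiently large $M$, all $Q\in\mathcal Q$ and all fits with $t=\|\theta\|\ge M$,*

$$E_Q\min(r^2,M^2t^2)\ge(1-\zeta)t^2\lambda_Q.$$

Let $CM_\eta$ denote the CM criterion with $a=a_\eta$ and $\rho_1=\chi^\eta/a_\eta$. It does not depend on $c$, $\gamma$ or $G_0$.

**Lemma 3.4.** *Let $0<\gamma_0<1/2$. Let $\mathcal F$ be a uniformly square integrable family of distributions on $[0,\infty)$ such that $(1-\gamma_0)F((\zeta,\infty))>1/2$ for some $\zeta>0$ and all $F\in\mathcal F$. Then, uniformly in $F\in\mathcal F$ and $0\le\gamma\le\gamma_0$,*

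$$CM_\eta((1-\gamma)F+\gamma\delta_0)=\tfrac12+\tfrac12\log\{(1-\gamma)E_Fv^2\}+o(1),\tag{3.1}$$

*and, for sufficiently small $\eta$,*

$$CM_\eta((1-\gamma)F+\gamma\delta_\infty)=CM_\eta((1-\gamma)F+\gamma\delta_0)+\gamma a_\eta.\tag{3.2}$$

*For sufficiently small $\eta$, the estimate defined by $CM_\eta$ has efficiency $1-\eta$.*

We now define the constants. Let $\mathcal R$ be the set of scores $\rho_1$ satisfying A2 with $E\rho_1(u)=1/2$ and $E\rho_1'(u)^2<\infty$. Since $w>0$, it contains the first score of every estimate in $\mathcal T_\eta$. Put

$$b_\gamma=\frac{1/2-\gamma}{1-\gamma},\qquad m_\gamma=\frac{\Phi^{-1}(1-b_\gamma/2)}{\Phi^{-1}(3/4)},$$

$$s_Q(\rho_1)=\inf\{s>0:\ E_Q\rho_1(r_{\alpha,\theta}/s)\le b_\gamma\text{ for some }(\alpha,\theta)\},$$

$$K(\rho_1)=\sup_{Q\in\mathcal Q}\frac{s_Q(\rho_1)}{\sqrt{\lambda_Q}},\qquad K_\tau=\inf_{\rho_1\in\mathcal R}K(\rho_1),\qquad K_{CM}=\sup_{Q\in\mathcal Q}\frac{\sigma_Q}{\sqrt{\lambda_Q}}.$$

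**Theorem 3.1.** *Assume A1 and A2, and fix $c$, $\gamma$ and $G_0$. Then $0<K_\tau<\infty$ and, as $\eta\to0$,*

$$\inf_{\mathcal T_\eta}B_\tau(c,\gamma)\sim K_\tau\left\{\frac{2\gamma}{1-\gamma}\log\frac1\eta\right\}^{1/2}.\tag{3.3}$$

*For fixed $\rho_1\in\mathcal R$, the estimate with $\rho_2(v)=\min\{v^2/(U+1)^2,1\}$ belongs to $\mathcal T_\eta$ for small $\eta$. Its bias is asymptotic to the right side of (3.3) with $K(\rho_1)$ in place of $K_\tau$. If $c=1-\gamma$, then $K_\tau=m_\gamma$.*

**Theorem 3.2.** *Assume A1 and A2, and fix $c$, $\gamma$ and $G_0$. Then $0<K_{CM}<\infty$ and, as $\eta\to0$,*

$$\inf_{\mathcal C_\eta}B_{CM}(c,\gamma)\sim K_{CM}\exp(\gamma a_\eta)\sim K_{CM}\left\{\frac{4\sqrt{\log(1/\eta)}}{e\sqrt\pi\,\eta}\right\}^{\gamma}.\tag{3.4}$$

*The estimate defined by $CM_\eta$ attains (3.4). If $c=1-\gamma$, then $K_{CM}=1$.*

**Remark 3.1.** Under ε-contamination, both constants are the same for all regressor distributions satisfying A1. Theorem 3.1 also shows that the truncated quadratic $\rho_2$, which Ando and Kimura (2015) use in their tables, is asymptotically the best choice of second score.

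**Remark 3.2.** The lower bounds concern these two families only. Other constructions, such as that of Gervini and Yohai (2002), combine a high breakdown point with full efficiency.

## 4. τ- and CM-estimates under the Gaussian model

In this section $H_0=N(0,I_{p+1})$, so A1 reduces to $0<\gamma<1/2$. The first theorem applies at a fixed efficiency.

**Theorem 4.1.** *Let $H_0=N(0,I_{p+1})$ and $0<\eta\le0.2$. The estimates in $\mathcal T_\eta$ and $\mathcal C_\eta$ satisfy, respectively,*

$$B_\tau(c,\gamma)\ge Lm_\gamma\left\{\frac{2\gamma}{1-\gamma}\left(a_\eta-2\sqrt{\eta'}\right)\right\}^{1/2},\tag{4.1}$$

$$B_{CM}(c,\gamma)\ge L\{\exp(2\gamma a_\eta)-1\}^{1/2}.\tag{4.2}$$

*For every $\gamma_0<1/2$ and all sufficiently small $\eta$, the estimate defined by $CM_\eta$ gives equality in (4.2) at $c=1-\gamma$, simultaneously for all $0<\gamma\le\gamma_0$.*

The next theorem shows that both constants of Section 3 are of exact order $c$ when $\gamma$ is fixed.

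**Theorem 4.2.** *Let $H_0=N(0,I_{p+1})$. Then $K_{CM}$ is the unique $\kappa>0$ for which the upper $1/L$ fraction of the distribution of $y^2-\kappa^2x_1^2$ has mean zero. Moreover,*

$$L\le K_{CM}\le2L,\qquad m_\gamma L\le K_\tau\le2b_\gamma^{-3/2}L.$$

**Remark 4.1.** The bounds in Theorem 4.3 of Ando and Kimura (2015) have the form $\{\exp(2\Delta)-1\}^{1/2}$, where

$$\Delta=CM((1-\gamma)F+\gamma\delta_\infty)-CM((1-\gamma)F'+\gamma\delta_0)$$

and $F,F'$ have densities at most $2L\phi$. The lower bound is a supremum over pairs with $F=F'$. The upper bound uses the upper and lower $1/L$ fractions of $\Phi_+$; call their second moments $\mu_+$ and $\mu_-$.

Apply Lemma 3.4 and Theorem 3.2 to $CM_\eta$. After division by $\exp(\gamma a_\eta)$, the lower bound, the true bias and the upper bound converge to

$$1,\qquad K_{CM},\qquad (\mu_+/\mu_-)^{1/2}.$$

For $L>1$ these limits are distinct, because $K_{CM}\ge L$ and no $Q$ both maximizes $E_Qy^2$ and minimizes $E_Qx_1^2$. As $L\to\infty$, their orders are $1$, $L$ and $L\sqrt{\log L}$.

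**Remark 4.2.** The proof of (4.2) permits the estimate's own constant $a$ in place of $a_\eta$. For $c=1-\gamma$, that form of the inequality can also be read from Theorem 4.1 of Berrendero, Mendes and Tyler (2007). The biweight score with cutoff $h\to\infty$ has $a\sim h^2/6$ and efficiency loss $\eta\sim24/h^4$. Its CM-estimate therefore has bias at least $\exp\{(\gamma+o(1))\sqrt{2/(3\eta)}\}$, far above (3.4).

Table 1 evaluates (4.1) and (4.2) at 95% efficiency, where $k\approx0.0132$ and $a_\eta\approx3.91$. The bounds are rounded down, and for other values of $c$ they are multiplied by $L$. At these contamination levels, no change of scores improves much on the tabulated estimate of Ando and Kimura. The separation between the two families appears only at higher efficiencies.

Table 1: Maximum bias at 95% efficiency for $c=1-\gamma$

| $\gamma$ | 0.01 | 0.05 | 0.10 | 0.15 | 0.20 | 0.25 |
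|---|---|---|---|---|---|---|
| Lower bound over $\mathcal T_{0.05}$ | 0.26 | 0.64 | 0.99 | 1.34 | 1.72 | 2.17 |
| Lower bound over $\mathcal C_{0.05}$ | 0.28 | 0.69 | 1.08 | 1.49 | 1.94 | 2.46 |
| τ-estimate of Ando and Kimura (2015) | 0.29 | 0.71 | 1.10 | 1.52 | 2.00 | 2.63 |

## 5. Proofs

Unless stated otherwise, $o(1)$ refers to $\eta\to0$.

**Proof of Lemma 3.1.** Put $P=Eu\psi_k(u)$ and $V=E\psi_k^2(u)$. The ratio $P^2/V$ is continuous in $k$ and less than one. It tends to one as $k\to0$. It is at most $E[u^2;\psi_k(u)\ne0]$, which tends to zero as $k\to\phi(1)$. Thus $P^2/V=1-\eta$ has a solution, and $k\to0$ as $\eta\to0$.

On $(0,\infty)$ we have $v-\psi_k(v)\le k/\phi(v)$, with equality where $\psi_k>0$. For $\psi\in\Psi_\eta$, the Cauchy–Schwarz inequality gives

$$2k\int_0^\infty\psi\ \ge\ E\psi(u)\{u-\psi_k(u)\}\ \ge\ 1-V/P.$$

Both inequalities are equalities for $\psi=\psi_k/P$. This proves (a).

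Let $v_-<v_+$ be the roots of $v\phi(v)=k$, so that $v_-=O(k)$. As $v\to\infty$, we have $\int_0^v1/\phi\sim1/\{v\phi(v)\}$ and $\int_v^\infty z^2\phi(z)\,dz\sim v\phi(v)$. Hence

$$E\{u-\psi_k(u)\}^2=2\int_0^{v_-}v^2\phi+2k^2\int_{v_-}^{v_+}\frac1\phi+2\int_{v_+}^\infty v^2\phi\sim4k.$$

Also $0\le1-P\le kv_+^2+O(k)$. Since $V-P^2=E\{u-\psi_k(u)\}^2-(1-P)^2$, we get $\eta\sim4k$, and then $v_+\sim U$. Finally,

$$a_\eta=\frac1P\left\{\frac{v_+^2-v_-^2}2-k\int_{v_-}^{v_+}\frac1\phi\right\}=\frac{v_+^2}2-1+o(1),\qquad \exp\frac{v_+^2}2=\frac{v_+}{k\sqrt{2\pi}}.$$

These relations and $\chi^\eta(v)\le v^2/(2P)$ give (b). □

**Proof of Lemma 3.2.** For $\psi\in\Psi_\eta$ we have $E\{\psi(u)-u\}^2\le\eta'$. For $|v|\le U$, it follows that

$$|\chi(v)-v^2/2|^2\le\eta'\int_0^U\frac1{2\phi}\le\frac{C^2}U,$$

because $\phi(U)=\eta/\sqrt{2\pi}$. This is (a).

The Mills ratio $\mu=(1-\Phi)/\phi$ is decreasing, so $E\mu^2(|u|)\le2\mu(0)\int_0^\infty(1-\Phi)=1$. By Fubini's theorem, $E\chi(u)=E\psi(|u|)\mu(|u|)$, and likewise $1/2=E|u|\mu(|u|)$. Therefore

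$$|E\chi(u)-\tfrac12|\le\sqrt{\eta'}\le\tfrac12.\tag{5.1}$$

For a τ-estimate, $E\chi(u)=(1+w)/2$. Thus $w\le2\sqrt{\eta'}$, and (b) follows from $\chi(\infty)\ge a_\eta$.

For a CM-estimate, $1=Eu\psi(u)\le2\phi(1)\chi(\infty)$, so $\chi(\infty)>2$. By (5.1), $E\rho_1(u)=E\chi(u)/\chi(\infty)<1/2$. The minimizer $s=1$ in (2.1) is therefore an interior point. Differentiation gives $aEu\rho_1'(u)=1$. Hence $a\rho_1=\chi$ and $a=\chi(\infty)\ge a_\eta$. □

**Proof of Lemma 3.3.** Put $Z=(y,1,x')'$. For every unit vector $q\in R^{p+2}$, we have $H_0(q'Z=0)\le p_0$. Compactness of the sphere and Fatou's lemma give

$$\limsup_{\zeta\to0}\ \sup_qH_0(|q'Z|\le\zeta)\le p_0.$$

By A1 we can choose $\zeta_0>0$ with $cH_0(|q'Z|\le\zeta_0)\le1/2-\gamma-\zeta_0$ for all $q$. Then $(1-\gamma)Q(|q'Z|>\zeta_0)\ge1/2+\zeta_0$, which implies the displayed inequalities in (a). For the last assertion of (a), choose $v_1$ with $(1/2+\zeta_0)\rho_1(v_1)>1/2$ and take $\zeta_1=\zeta_0/v_1$.

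For (b), the infimum is at most $\sigma_Q^2$. Take nearly minimizing fits along a sequence $M\to\infty$. They are bounded by (a). Fatou's lemma along a convergent subsequence gives the reverse inequality in the limit.

For (c), let $Y=|y|+\|x\|$ and $M\ge1$, so that $|r+\alpha|\le tY$. If $|\alpha|\le Mt/2$, then $|r|>Mt$ implies $Y>M/2$ and $|r|\le2tY$. Hence

$$t^{-2}E_Q\min(r^2,M^2t^2)\ge\left(\sqrt{\lambda_Q}-\sqrt L/M\right)_+^2-4L\,E_{H_0}[Y^2;Y>M/2].$$

If $|\alpha|>Mt/2$, the left side is at least $(M/4)^2\{1-LH_0(Y>M/4)\}$. Since $\zeta_0^2/2\le\lambda_Q\le L$, both bounds exceed $(1-\zeta)\lambda_Q$ for large $M$. □

**Proof of Lemma 3.4.** Put $f(s)=(1-\gamma)E_F\chi^\eta(v/s)+\log s$. If $s$ is feasible for $(1-\gamma)F+\gamma\delta_0$, then $\zeta/s<2U$ by Lemma 3.1(b). Lemma 3.2(a) then gives

$$f(s)\ge\tfrac12\chi^\eta(\zeta/s)+\log s\ge\frac{\zeta^2}{16s^2}+\log s-o(1).\tag{5.2}$$

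On each compact subset of $(0,\infty)$, the same two lemmas and uniform square integrability give

$$f(s)=\frac{(1-\gamma)E_Fv^2}{2s^2}+\log s+o(1)\tag{5.3}$$

uniformly. Since $a_\eta\to\infty$ and $\gamma\le\gamma_0<1/2$, all points of such a set are eventually feasible, even for $(1-\gamma)F+\gamma\delta_\infty$.

By (5.2), the minimizers of $f$ over the feasible set stay in a fixed compact set. Minimizing (5.3) proves (3.1). Moving the mass $\gamma$ from zero to infinity adds $\gamma a_\eta$ to $f$ and shrinks the feasible set without removing these minimizers. This proves (3.2).

Now take $\gamma=0$ and $F=\Phi_+$. All minimizers tend to one. We have $sf'(s)=1-j(s)$, where

$$j(s)=2\int_0^\infty\psi^\eta(v)\,sv\,\phi(sv)\,dv,\qquad j(1)=1.$$

By dominated convergence, $j'(s)\to-2s^{-3}$ uniformly near one. Thus $s=1$ is the unique minimizer for small $\eta$, and the efficiency is $1-\eta$. □

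**Two tools for the lower bounds.** Given $Q\in\mathcal Q$, choose a unit vector $n$ and a number $z$ with $E_Q(n'x-z)^2=\lambda_Q$. For $0<t'<t$, call $(-tz,tn)$ the *tilted fit*, and call every fit with $\|\theta\|\le t'$ a *competitor*. Let $K_R$ be the distribution under which $x\sim N(0,R^2I_p)$ and $y=t(n'x-z)$. We use

$$H=(1-\gamma)Q+\gamma K_R\in\mathcal P_{H_0}(c,\gamma).$$

The residual $r_t$ of the tilted fit vanishes under $K_R$, so its criterion does not depend on $R$. The residual of a competitor is normal under $K_R$, with standard deviation at least $R(t-t')$. Hence, for any fixed score $\rho$ and any $\bar s<\infty$,

$$E_{K_R}\rho(r/s)\to\rho(\infty)\quad\text{as }R\to\infty,\tag{5.4}$$

uniformly over competitors and $s\le\bar s$. If every competitor has a larger criterion than the tilted fit, the maximum bias is at least $t'$. We always choose $R$ last, after the estimate. For CM-estimates, only scales below some $\bar s$ matter in this comparison, because the expression minimized in (2.1) is at least $\log s$.

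The second tool is the optimality of jump scores for scale, an idea due to Martin and Zamar (1989). For $s\ge1$, write $P(|u|>sv)=h_s(P(|u|>v))$. The function $h_s$ is convex, because $s\phi(sv)/\phi(v)$ is nonincreasing in $v$. Apply Jensen's inequality to the probability measure $d\rho_1$ on $(0,\infty)$. For $\rho_1\in\mathcal R$ and $1\le s<m_\gamma$, this gives

$$E\rho_1(u/s)\ge h_s(1/2)>b_\gamma.$$

If $y$ is standard normal and independent of $x$ under $Q$, every absolute residual is stochastically at least $|u|$. For such $Q$, therefore,

$$s_Q(\rho_1)\ge m_\gamma.\tag{5.5}$$

**Proof of Theorem 3.1.** For fixed $\rho_1$, the inequality $E_Q\rho_1(y/s)\le LE\rho_1(u/s)$ bounds $s_Q$ uniformly in $Q$. Thus $K(\rho_1)<\infty$. By (5.5) with $Q=H_0$, we have $K_\tau\ge m_\gamma$. If $c=1-\gamma$, then $\mathcal Q=\{H_0\}$, and scores approaching the jump at $\Phi^{-1}(3/4)$ show that $K_\tau=m_\gamma$.

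*Lower bound.* Fix $\kappa>0$ and $0<\zeta<1$. Consider any estimate in $\mathcal T_\eta$ with $K(\rho_1)\ge\kappa$. All error terms below are uniform over these estimates. We use the equivalent criterion

$$J(F)=2S^2(F)\,E_F\chi_2(v/S(F)).$$

Choose $Q$ and $s<s_Q(\rho_1)$ with $s=(1-\zeta)\kappa\sqrt{\lambda_Q}$. Put

$$t=(1-\zeta)^2\kappa U\sqrt{\gamma/(1-\gamma)},\qquad t'=t-1.$$

The function $(1-\gamma)E_Q\rho_1(r/s)+\gamma$ is continuous in the fit and exceeds $1/2$ everywhere. By Lemma 3.3(a), its lower limit at infinity also exceeds $1/2$. Its infimum therefore exceeds $1/2$. By (5.4), every competitor has $S\ge s$ when $R$ is large. Using A2, (5.4) and Lemma 3.2(b), we obtain for all competitors

$$J\ge2s^2\gamma E_{K_R}\chi_2(r/s)\ge(1-o(1))\gamma s^2U^2.\tag{5.6}$$

At the tilted fit,

$$E_Qr_t^2\le(t\sqrt{\lambda_Q}+\sqrt L)^2=(1+o(1))t^2\lambda_Q.$$

We also need a bound on its scale that is uniform in $\rho_1$. Since $\rho_1(v)P(|u|>v)\le1/2$, there is $v_0>0$, depending only on $\gamma$, with $(1-\gamma)\rho_1(v_0)\le1/2-\gamma/4$. Chebyshev's inequality gives $Q(|r_t|>v_0C_1t)\le\gamma/4$ for a constant $C_1$ depending only on $c$ and $\gamma$. Thus $S\le C_1t$ at the tilted fit.

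Lemma 3.2(a) gives $\chi_2(v)\le v^2/2+o(1)$ for $|v|\le1$, and A2 gives $\chi_2(v)\le\chi_2(1)v^2$ for $|v|\ge1$. Hence the tilted fit has

$$J\le(1+o(1))(1-\gamma)t^2\lambda_Q+o(t^2)=(1+o(1))(1-\zeta)^2\gamma s^2U^2.$$

For small $\eta$, this is less than (5.6), so $B_\tau\ge t-1$. Letting $\zeta\to0$ gives the required lower bounds, with $\kappa=K_\tau$ for the whole class and $\kappa=K(\rho_1)$ for a fixed first score.

*Upper bound.* Fix $\rho_1\in\mathcal R$. Put $h=U+1$ and $\rho_2(v)=\min(v^2/h^2,1)$. The score $\psi$ is proportional to

$$\tilde\psi(v)=v1_{\{|v|<h\}}+\frac{h^2P(|u|>h)}{Eu\rho_1'(u)}\,\rho_1'(v).$$

The efficiency loss is $\min_dE\{u-d\tilde\psi(u)\}^2$. Taking $d=1$ bounds it by $O(h\phi(h))=o(\eta)$. Thus the estimate belongs to $\mathcal T_\eta$ for small $\eta$.

Let $H=(1-\gamma)Q+\gamma K$ be any member of the neighborhood. Note that $h^2\tau^2=E_H\min(r^2,h^2S^2)$. For $s=(1+\zeta)s_Q$, some fit satisfies $E_Q\rho_1(r/s)\le b_\gamma$. This fit has $S\le s$, and $N\le s/\zeta_1$ by Lemma 3.3(a). Consequently,

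$$\min_{\alpha,\theta}h^2\tau^2\le\gamma h^2(1+\zeta)^2s_Q^2+O(1)$$

uniformly in $H$.

Let $M$ be as in Lemma 3.3(c), and suppose a minimizer has $t=\|\theta\|\ge M$. Its scale is at least $\zeta_1t$. Once $h\zeta_1\ge M$, it therefore has

$$h^2\tau^2\ge(1-\gamma)(1-\zeta)t^2\lambda_Q.$$

Comparing the last two displays and letting $\zeta\to0$ gives

$$B_\tau\le(1+o(1))K(\rho_1)U\sqrt{\gamma/(1-\gamma)}.$$

Choosing $K(\rho_1)$ arbitrarily close to $K_\tau$ completes the proof. □

**Proof of Theorem 3.2.** Lemma 3.3(a) shows that $0<K_{CM}<\infty$. If $c=1-\gamma$, then $\mathcal Q=\{H_0\}$ and $K_{CM}=1$. Write

$$\ell_Q=\tfrac12+\tfrac12\log\{(1-\gamma)\sigma_Q^2\}.$$

*Lower bound.* Fix $Q\in\mathcal Q$ and $0<\zeta<1$. Consider any estimate in $\mathcal C_\eta$. By Lemma 3.2(c), $a\rho_1=\chi$ and $D=a-a_\eta\ge0$. Error terms are again uniform over the estimates. Put

$$t=(1-\zeta)\exp(\gamma a_\eta)\,\sigma_Q/\sqrt{\lambda_Q},\qquad t'=t-1.$$

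At the tilted fit, take $s_t=t\sqrt{(1-\gamma)\lambda_Q}$. The variables $|r_t|/s_t$ are dominated by one square integrable variable, so $Q(|r_t|>Us_t)=o(U^{-2})$. By Lemma 3.2(a),

$$(1-\gamma)E_Q\chi(r_t/s_t)\le\tfrac12+o(1)+a\,o(U^{-2})=\tfrac12+o(1+D).$$

This is less than $a/2$, so $s_t$ is feasible. The criterion at the tilted fit is therefore at most

$$\gamma a_\eta+\ell_Q+\log(1-\zeta)+o(1+D).\tag{5.7}$$

Now take a competitor and a feasible scale $s\le\bar s$, and put $g=E_Q\chi(r/s)$. By (5.4), we may assume $E_{K_R}\chi(r/s)\ge a-\eta$. Feasibility then gives

$$g\le b_\gamma a+1.\tag{5.8}$$

We claim that, uniformly over these fits and scales,

$$(1-\gamma)g+\gamma a+\log s\ge\gamma a_\eta+\ell_Q+\gamma^2D/4-o(1).\tag{5.9}$$

We consider three ranges of $s$.

(i) Let $s\ge U^{-1/2}$. Then $Us\ge\sqrt U$, so Lemmas 3.2(a) and 3.3(b) give

$$g\ge\frac{\sigma_Q^2-o(1)}{2s^2}-o(1).\tag{5.10}$$

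Minimizing over $s$ yields $(1-\gamma)g+\log s\ge\ell_Q-o(1)$, which implies (5.9).

(ii) Let $U^{-2}\le s<U^{-1/2}$. Inequality (5.10) does not use feasibility, and $g$ is nonincreasing in $s$. Hence $g\ge(\sigma_Q^2/2-o(1))U$. Since $\log s\ge-2\log U$, (5.9) follows.

(iii) Let $s<U^{-2}$. Here we use the minimality of $s=1$ at the model. Every fit satisfies $Q(|r|\le v)\le Lv$, so

$$g\ge(1-L/U)\chi(U)=(1-o(1))a_\eta.$$

Together with (5.8) and $b_\gamma<1/2$, this gives $a_\eta\le a/2$ for small $\eta$. The same probability bound gives $g\ge\chi(1/(as))-L$. Hence

$$E\chi\!\left(\frac u{a^2s}\right)\le\chi\!\left(\frac1{as}\right)+aP(|u|>a)\le g+L+1\le\frac a2,$$

where the last step uses (5.8). Thus $a^2s$ is feasible for $\Phi_+$. Comparing it with the minimizer $1$ gives

$$g+L+1+\log(a^2s)\ge E\chi(u)\ge0.$$

The left side of (5.9) is therefore at least

$$\gamma(a-g)-L-1-2\log a\ \ge\ \gamma(1-b_\gamma)a-O(\log a)\ \ge\ \gamma a_\eta+\frac{\gamma^2a}2-O(\log a).$$

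Here we used $1/2-b_\gamma\ge\gamma/2$. Since $a\ge D$ and $a\to\infty$, this proves (5.9).

By (5.7) and (5.9), every competitor has a larger criterion than the tilted fit when $\eta$ is small. Thus $B_{CM}\ge t-1$. Let $\zeta\to0$ and take the supremum over $Q$ to obtain the lower bound.

*Upper bound.* Use $CM_\eta$, which defines a member of $\mathcal C_\eta$ by Lemma 3.4. Let $H=(1-\gamma)Q+\gamma K$. At the least squares fit under $Q$, take $s^2=(1-\gamma)\sigma_Q^2$. Lemma 3.1(b) gives

$$E_H\chi^\eta(r/s)\le\tfrac12+\gamma a_\eta+o(1)<a_\eta/2.$$

So $s$ is feasible, and the minimum of the criterion is at most $\gamma a_\eta+\ell_Q+o(1)$, uniformly in $H$.

Take $M>\zeta_0$ as in Lemma 3.3(c), and suppose a minimizer has $t=\|\theta\|\ge M$. Let $F$ be the distribution of $\min(|r|/t,M)$ under $Q$. These distributions satisfy the assumptions of Lemma 3.4, by Lemma 3.3(a). Under $H$, the distribution of $|r|/t$ is stochastically at least $(1-\gamma)F+\gamma\delta_0$. By (3.1), the criterion is at least

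$$\log t+\tfrac12+\tfrac12\log\{(1-\gamma)(1-\zeta)\lambda_Q\}-o(1).$$

It follows that $t\le(1+o(1))(1-\zeta)^{-1/2}K_{CM}\exp(\gamma a_\eta)$. Let $\zeta\to0$ and apply Lemma 3.1(b). □

**Proof of Theorem 4.1.** Let $Q_0$ be obtained from $H_0$ by changing the variance of $x_1$ to $L^{-2}$. Its density ratio to $H_0$ is at most $L$, so $Q_0\in\mathcal Q$, and $\lambda_{Q_0}=L^{-2}$. Under $Q_0$, the tilted residual is $N(0,\sigma^2)$ with $\sigma^2=1+t^2/L^2$. Every absolute residual is stochastically at least $|u|$. In the next two paragraphs the estimate is fixed, and $o(1)$ refers to $R\to\infty$.

For a τ-estimate, the tilted fit has $S\le\sigma$. Its criterion $J$ is therefore at most $2\sigma^2(1-\gamma)E\chi_2(u)=(1-\gamma)\sigma^2$. Fix $1<s<m_\gamma$. By (5.5) and the argument preceding (5.6), all competitors have $S\ge s$ for large $R$. Since $2s^2E\chi_2(u/s)\ge1$, they have

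$$J\ge1-\gamma+2\gamma s^2\chi_2(\infty)-o(1).$$

The tilted fit has the smaller criterion whenever $(1-\gamma)t^2/L^2<2\gamma s^2\chi_2(\infty)$. Let $t'\uparrow t$ and $s\uparrow m_\gamma$. Lemma 3.2(b) gives (4.1).

For a CM-estimate, let $s\le\bar s$ be feasible for a competitor. Then $(1-\gamma)E\chi(u/s)\le a/2$, so $\sigma s$ is feasible for the tilted fit. The competitor's value at $s$ exceeds the tilted fit's value at $\sigma s$ by at least $\gamma a-\log\sigma-o(1)$. The tilted fit has the smaller criterion whenever $\log\sigma<\gamma a$. Lemma 3.2(c) gives (4.2).

Finally, let $c=1-\gamma$. Every $H$ in the neighborhood satisfies

$$F_{H,0,0}(v)\ge(1-\gamma)\Phi_+(v),\qquad F_{H,\alpha,\theta}(v)\le(1-\gamma)\Phi_+\!\left(\frac v{\sqrt{1+\|\theta\|^2}}\right)+\gamma.$$

By monotonicity and (3.2) with $F=\Phi_+$, every minimizer of $CM_\eta$ has $\tfrac12\log(1+\|\theta\|^2)\le\gamma a_\eta$. For small $\eta$ this holds for all $\gamma\le\gamma_0$, which proves the equality. □

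**Proof of Theorem 4.2.** Put $\Gamma(\kappa)=\sup_{Q\in\mathcal Q}E_Q(y^2-\kappa^2x_1^2)$. The supremum is attained by conditioning $H_0$ on the upper $1/L$ fraction of $y^2-\kappa^2x_1^2$. Since $E_Qx_1^2$ is bounded away from zero and infinity, $\Gamma$ decreases continuously and strictly from a positive value to $-\infty$. Let $\kappa$ be its root.

The maximizing $Q$ at $\kappa$ is invariant under a sign change of each coordinate. Hence $\sigma_Q^2=E_Qy^2=\kappa^2E_Qx_1^2\ge\kappa^2\lambda_Q$, and $K_{CM}\ge\kappa$. Conversely, under $H_0$ the variable $y^2-\kappa^2(n'x-z)^2$ is stochastically at most $y^2-\kappa^2x_1^2$, for every unit vector $n$ and every $z$. Its mean under any $Q\in\mathcal Q$ is therefore nonpositive. This gives $\sigma_Q^2\le E_Qy^2\le\kappa^2\lambda_Q$, so $K_{CM}=\kappa$.

The distribution $Q_0$ of the preceding proof gives $K_{CM}\ge L$ and, by (5.5), $K_\tau\ge m_\gamma L$. Bounding the density of $x_1$ by $\phi(0)$ gives

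$$\Gamma(2L)+1\le L\,E(1+y^2-4L^2x_1^2)_+\le\tfrac23\phi(0)E(1+y^2)^{3/2}\le\tfrac23\phi(0)\sqrt{12}<1.$$

Thus $K_{CM}\le2L$.

For the last inequality, choose $\rho_1\in\mathcal R$ vanishing on $[0,1/2]$. This is possible because $P(|u|>1/2)>1/2$. If $s<s_Q$, then $Q(|y|>s/2)>b_\gamma$. For any unit vector $n$, the measure $Q(|y|>s/2,\ n'x\in\cdot)$ has density at most $d=L\phi(0)\exp(-s^2/8)$. Its second moment about any point is therefore at least $b_\gamma^3/(12d^2)$. Hence

$$\frac{s^2}{\lambda_Q}\le\frac{12L^2\phi(0)^2s^2\exp(-s^2/4)}{b_\gamma^3}\le\frac{24}{\pi e}\,\frac{L^2}{b_\gamma^3}<\frac{4L^2}{b_\gamma^3}.$$

Letting $s\uparrow s_Q$ and taking the supremum over $Q$ finishes the proof. □
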